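# A Short Proof of Consistency for CTW Estimators of Erasure Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu and Verdú showed that, for stationary ergodic processes on a finite alphabet, the one-pass and two-pass symmetric context-tree weighting (CTW) estimators of fixed depth $\ell$ converge to the $\ell$th-order erasure entropy. They also showed that the upper limit of the one-pass estimator of unbounded depth is almost surely at most the erasure entropy rate. We derive these results from a comparison valid for every individual sequence: the two-pass estimate lies between the plug-in and one-pass estimates, and at fixed depth the latter two differ by $O(n^{-1}\log n)$. No asymptotic analysis of the weights in the tree is needed. Under the same assumptions, the argument also proves convergence of the fixed-depth asymmetric estimators to the $\ell$th-order erasure entropy, which Yu and Verdú left open.

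**Index Terms**—Bidirectional contexts, context-tree weighting, erasure entropy, Hölder's inequality, universal estimation.

## I. INTRODUCTION

For a stationary process $\mathbf X=(X_t)_{t\in\mathbb Z}$ on a finite alphabet $\mathcal A$, the erasure entropy of order $k$ is

$$H_k^-(\mathbf X)\triangleq H(X_0\mid X_{-k}^{-1},X_1^k). \tag{1}$$

By martingale convergence, these quantities decrease to the erasure entropy rate

$$H^-(\mathbf X)=H(X_0\mid X_{-\infty}^{-1},X_1^\infty)=\lim_{k\to\infty}H_k^-(\mathbf X). \tag{2}$$

Verdú and Weissman [1] introduced this rate, which measures the number of bits it takes to restore an erased symbol when erasures are rare.

Yu and Verdú [2] estimate (1) and (2) with bidirectional versions of basic CTW [3] and extended CTW [4]. This paper gives one short proof of all their consistency theorems and corollaries [2, Theorems 1–3, Corollaries 1 and 2], under the original hypotheses.

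Their route to the fixed-depth theorems goes through the weights in the tree. One first shows that, at every node whose conditional distribution is changed by a longer context, the relative weight of that node's own estimate vanishes almost surely [2, Lemma 1]. The lack of such a lemma for asymmetric trees is the obstacle reported in [2, Section V-C]. The detailed proofs are in the dissertation [5], which we have not seen, so our comparison rests on the account in [2].

In the unidirectional setting, the two-pass method is due to Cai, Kulkarni, and Verdú [6]. Convergence of the CTW conditional probabilities for ergodic Markov sources is proved in [7, Lemma 2] and [8, Theorem 3.4]. Shi and Rojas [9] obtain rates for Markov sources when the tree is built from one sample and evaluated on an independent one. For one-pass estimators there is a more direct route, through the redundancy bound of [3] (see also [4], [10], and [8, Theorem 3.1]). That bound concerns sequential code length and does not by itself cover a second pass over the same data.

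Our proof writes the CTW probability as the expectation of a random likelihood. One application of Hölder's inequality then shows that *the second pass never increases the estimate*. Restricting the expectation to a single event gives the upper bound, so the redundancy bounds for CTW and for its component estimators are not needed either. The source enters only through the convergence of block frequencies.

The individual tools are known. The mixture representation comes from [3], [11]; see [12] for its formulation by a branching process. The event we use is the shrunken simplex from Blum and Kalai's analysis of universal portfolios [13]. The conclusion of the Hölder step is a general property of Bayesian mixtures: in the terminology of [14], the Bayes training loss is at most the free energy per sample. Our contribution is to use this property in place of the analysis of the weights.

Sections II and III define the estimators, and Section IV contains the results and their proofs. Throughout, $m=|\mathcal A|\ge2$ and logarithms are binary.

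## II. SYMMETRIC BIDIRECTIONAL CTW ESTIMATORS

In [2] these estimators are specified as the bidirectional counterparts of the algorithms in [3], [4], [6]. We write them out here.

### A. One-Pass and Two-Pass Estimators

Fix a depth $d$ and a context alphabet $\mathcal B$, which is either $\mathcal A$ or $\mathcal A$ with a padding symbol $\epsilon$ adjoined. A node of depth $k\le d$ is a pair $s=(u,v)\in\mathcal B^k\times\mathcal B^k$. The root is denoted by $\lambda$, and the nodes of depth $d$ are the leaves. An internal node has children $C(s)=\{(bu,vb'):b,b'\in\mathcal B\}$. A pair $(u',v')$ *extends* $(u,v)$ if $u$ is a suffix of $u'$ and $v$ is a prefix of $v'$.

The input to CTW is a finite list $z$ of entries $(c,a)$, each consisting of a context $c\in\mathcal B^d\times\mathcal B^d$ and a symbol $a\in\mathcal A$. Let $z_s$ be the sublist whose contexts extend $s$. Let $N_s$ be its length, and let $N_s(a)$ be the number of its entries with symbol $a$. The Krichevsky–Trofimov probability [15] and the weighted probability at $s$ are

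$$P_e^s=\frac{\prod_{a\in\mathcal A}\prod_{j=0}^{N_s(a)-1}(j+\frac12)}{\prod_{j=0}^{N_s-1}(j+\frac m2)}, \tag{3}$$

$$P_w^s=\begin{cases}\frac12P_e^s+\frac12\prod_{t\in C(s)}P_w^t,& s\text{ internal},\\[2pt] P_e^s,& s\text{ a leaf}.\end{cases} \tag{4}$$

Write $W(z)=P_w^\lambda$, which is positive.

Given a data sequence, put $c_i^k=(x_{i-k}^{i-1},x_{i+1}^{i+k})$ and $c_i=c_i^d$, and take $z=((c_i,x_i))_{i=1}^n$. The completed tree assigns to symbol $a$ in context $c$ the conditional probability

$$Q(a\mid c)\triangleq\frac{W(z,(c,a))}{W(z)}, \tag{5}$$

where the numerator refers to $z$ with one entry appended. The one-pass and two-pass estimates are $\hat H_1/n$ and $\hat H_2/n$, with

$$\hat H_1\triangleq\log\frac1{W(z)},\qquad \hat H_2\triangleq\sum_{i=1}^n\log\frac1{Q(x_i\mid c_i)}. \tag{6}$$

*Remark 1:* The second pass is usually described by a recursion with frozen counts and weights, which is equivalent to (5). Indeed, appending $(c,a)$ affects only the nodes $s$ on the path to $c$, where it multiplies $P_e^s$ by $q^s=(N_s(a)+\frac12)/(N_s+\frac m2)$. By (4), it multiplies $P_w^s$ by a factor $Q^s$ satisfying

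$$Q^c=q^c,\qquad Q^s=\frac{\beta^sq^s+Q^{s'}}{\beta^s+1},\qquad \beta^s=\frac{P_e^s}{\prod_{t\in C(s)}P_w^t},$$

where $s'$ is the child of $s$ on the path. Then $Q^\lambda=Q(a\mid c)$; cf. [7, Section II-C]. We will not need this recursion.

### B. Basic and Extended Versions

The *basic* estimators use $\mathcal B=\mathcal A$, a fixed depth $d=\ell$, and data $x_{1-\ell}^{n+\ell}$. In this case $\hat H_j$ is denoted by $\hat H^-_{j,\ell,n}$, for $j=1,2$.

The *extended* estimators use data $x_1^n$ and a tree of unbounded depth. As in [4], unobserved symbols are replaced by $\epsilon$. In this case $\hat H_j$ is denoted by $\hat H^-_{j,n}$.

The extended estimators are obtained exactly by taking $d=n$ above. At that depth the padding makes all $n$ contexts distinct. A node with $N_s\le1$ has $P_w^s=P_e^s$ however deep the tree below it is, and all its visited descendants have the same counts as $s$. Further levels therefore change neither quantity in (6).

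## III. PLUG-IN AND ASYMMETRIC ESTIMATORS

### A. Plug-In Estimator of Order $k$

Define

$$F_k\triangleq\min_p\sum_{i=1}^n\log\frac1{p(x_i\mid c_i^k)}, \tag{7}$$

where $p$ ranges over the conditional distributions on $\mathcal A$ given a context of depth $k$. Since relative entropy is nonnegative, the empirical conditional distribution attains the minimum. Thus $F_k/n$ is the plug-in estimate: the conditional entropy of the symbol given its context under the empirical distribution of $((c_i^k,x_i))_{i=1}^n$.

### B. Basic BCT-CTW Estimators

The estimators based on the bidirectional context tree (BCT) [2, Section III] appear only in Section IV-D. Here $\mathcal B=\mathcal A$, $d=\ell$, and the lists are as before. However, the two strings in a node $(u,v)$ may now differ in length. The depth of the node is $\max\{|u|,|v|\}$, and nodes of depth $\ell$ are leaves.

An internal node with $|u|=|v|$ has three *splits*:

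$$\{(bu,v)\}_{b\in\mathcal A},\qquad \{(u,vb)\}_{b\in\mathcal A},\qquad \{(bu,vb')\}_{b,b'\in\mathcal A}.$$

It has only the first if $|u|>|v|$, and only the second if $|u|<|v|$. Let $\mathcal S(s)$ be the set of splits of $s$, which is empty at a leaf. Recursion (4) is replaced by

$$P_w^s=\frac1{1+|\mathcal S(s)|}\Big(P_e^s+\sum_{C\in\mathcal S(s)}\prod_{t\in C}P_w^t\Big). \tag{8}$$

With this $W$, equations (5) and (6) define $\hat H^-_{\mathrm{BCT},j,\ell,n}$ for $j=1,2$.

## IV. CONSISTENCY RESULTS

### A. Bounds for Individual Sequences

In this subsection the data are fixed, and $\mathsf E$ and $\mathsf P$ refer only to auxiliary randomness.

Attach to each node $s$ a random probability vector $\theta_s$ on $\mathcal A$ with the Dirichlet$(\frac12,\dots,\frac12)$ distribution. Relative to the uniform distribution on the probability simplex $\Delta$, its density is $\kappa\prod_a\theta(a)^{-1/2}\ge\kappa$, where $\kappa\in(0,1]$ depends only on $m$. The Dirichlet integral gives

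$$P_e^s=\mathsf E\prod_{a\in\mathcal A}\theta_s(a)^{N_s(a)}. \tag{9}$$

Mark every leaf, and mark each internal node with probability $\frac12$. All vectors and marks are independent. Set $\Theta(\cdot\mid c)=\theta_s$, where $s$ is the first marked node on the path from the root to $c$.

*Lemma 1:* For every list $z$,

$$W(z)=\mathsf E\prod_{(c,a)\in z}\Theta(a\mid c). \tag{10}$$

*Proof:* Define $\Theta_s$ in the same way as $\Theta$, but with paths starting at $s$, and let $L_s=\prod_{(c,a)\in z_s}\Theta_s(a\mid c)$. Given that $s$ is marked, $L_s$ has expectation $P_e^s$ by (9). Given that it is unmarked, $L_s=\prod_{t\in C(s)}L_t$. These factors depend on disjoint subtrees, so they are independent of one another and of the mark at $s$. Hence $\mathsf EL_s$ satisfies recursion (4) and equals $P_w^s$. ∎

*Lemma 2:* For every data sequence, every $n\ge1$, and $0\le k\le d$,

$$F_d\le\hat H_2\le\hat H_1\le F_k+K_k\log(n+1), \tag{11}$$

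where $K_k$ depends only on $k$ and $m$. In particular, it does not depend on $d$.

*Proof:* Put $\Theta_i=\Theta(x_i\mid c_i)$ and $L=\prod_{i=1}^n\Theta_i$. By Lemma 1,

$$W(z)=\mathsf EL,\qquad Q(a\mid c)=\frac{\mathsf E[L\,\Theta(a\mid c)]}{\mathsf EL}. \tag{12}$$

*First inequality.* By (12), $Q$ is a conditional distribution, so it is a candidate in the minimum defining $F_d$.

*Second inequality.* The $n+1$ variables $1,L\Theta_1,\dots,L\Theta_n$ have geometric mean $L$. Hölder's inequality therefore gives

$$(\mathsf EL)^{n+1}\le\prod_{i=1}^n\mathsf E[L\Theta_i]=(\mathsf EL)^n\prod_{i=1}^nQ(x_i\mid c_i).$$

Thus $W(z)\le\prod_iQ(x_i\mid c_i)$, that is, $\hat H_2\le\hat H_1$.

*Third inequality.* Let $p$ attain the minimum in (7). Let $G$ be the event that no node of depth less than $k$ is marked, and that every node $s$ of depth $k$ is marked and satisfies

$$\theta_s\in\frac n{n+1}\,p(\cdot\mid s)+\frac1{n+1}\,\Delta. \tag{13}$$

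On $G$ we have $\Theta_i\ge\frac n{n+1}p(x_i\mid c_i^k)$ for every $i$, so $L\ge e^{-1}2^{-F_k}$. The set in (13) is a copy of $\Delta$ scaled by $1/(n+1)$, so its Dirichlet probability is at least $\kappa(n+1)^{-(m-1)}$. The event $G$ constrains at most $r=\sum_{j=0}^k(m+1)^{2j}$ nodes. By independence,

$$W(z)\ge e^{-1}2^{-F_k}\,\mathsf P(G)\ge e^{-1}2^{-F_k}\left(\frac{\kappa}{2(n+1)^{m-1}}\right)^{r}. \tag{14}$$

Taking logarithms gives the claim with $K_k=\log e+r\,(m-1+\log(2/\kappa))$. ∎

### B. Extended CTW Estimators

Now let $\mathbf X$ be stationary and ergodic. For fixed $k$, the ergodic theorem shows that the empirical distribution of the blocks $X_{i-k}^{i+k}$, $1\le i\le n$, converges almost surely to the law of $X_{-k}^k$. Padding alters at most $2k$ of these blocks and does not affect the limit. Conditional entropy is a difference of two entropies, so it is continuous on the whole simplex of joint distributions. Hence, with or without padding,

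$$\lim_{n\to\infty}\frac1nF_k=H_k^-(\mathbf X)\quad\text{a.s.} \tag{15}$$

*Theorem 1:* If $\mathbf X$ is a stationary ergodic process on $\mathcal A$, then for $j=1,2$,

$$\limsup_{n\to\infty}\frac1n\hat H^-_{j,n}(X_1^n)\le H^-(\mathbf X)\quad\text{a.s.} \tag{16}$$

*Proof:* Apply (11) with $d=n\ge k$. By (15), the upper limit is almost surely at most $H_k^-(\mathbf X)$, simultaneously for all $k$. Let $k\to\infty$ and use (2). ∎

The case $j=1$ is [2, Theorem 1]. As in that paper, no matching lower bound is asserted.

### C. One-Pass and Two-Pass Symmetric Basic CTW Estimators

*Theorem 2:* If $\mathbf X$ is a stationary ergodic process on $\mathcal A$ and $\ell$ is fixed, then for $j=1,2$,

$$\lim_{n\to\infty}\frac1n\hat H^-_{j,\ell,n}(X_{1-\ell}^{n+\ell})=H_\ell^-(\mathbf X)\quad\text{a.s.} \tag{17}$$

*Proof:* Apply (11) with $k=d=\ell$ and divide by $n$. By (15), both outer terms converge almost surely to $H_\ell^-(\mathbf X)$. ∎

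*Corollary 1:* Under the same assumptions, (17) also holds in $L^1$. In particular, for $j=1,2$,

$$\lim_{n\to\infty}\frac1n\mathbb E\,\hat H^-_{j,\ell,n}(X_{1-\ell}^{n+\ell})=H_\ell^-(\mathbf X). \tag{18}$$

*Proof:* By (11), the estimates lie in $[0,\log m+K_\ell]$, so bounded convergence applies. ∎

Together these statements give [2, Theorems 2 and 3, Corollaries 1 and 2].

### D. Basic BCT-CTW Estimators

*Theorem 3:* If $\mathbf X$ is a stationary ergodic process on $\mathcal A$ and $\ell$ is fixed, then for $j=1,2$ the estimators of Section III-B satisfy

$$\lim_{n\to\infty}\frac1n\hat H^-_{\mathrm{BCT},j,\ell,n}(X_{1-\ell}^{n+\ell})=H_\ell^-(\mathbf X)\quad\text{a.s. and in }L^1. \tag{19}$$

*Proof:* Keep the independent Dirichlet vectors. Let each node $s$ choose, independently and uniformly, one of $1+|\mathcal S(s)|$ options: to be marked, or to use one of its splits. Given $c\in\mathcal A^\ell\times\mathcal A^\ell$, start at the root and move from each unmarked node to the unique member of its chosen split that $c$ extends. Let $\Theta(\cdot\mid c)$ be the vector at the first marked node reached.

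Distinct members of one split have no common extension, and hence no common descendant. Conditioning on the choice at $s$ in the proof of Lemma 1 therefore yields recursion (8). So (10) holds, and the first two inequalities in (11) follow as before, with $d=\ell$.

For the third inequality, take $k=\ell$. Let $G$ be the event that every internal node with $|u|=|v|$ chooses the two-sided split, and that (13) holds at every $s\in\mathcal A^\ell\times\mathcal A^\ell$. Each prescribed choice has probability $\frac14$, so (14) holds with $\kappa/4$ in place of $\kappa/2$. The proofs of Theorem 2 and Corollary 1 now apply unchanged. ∎
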